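# Quasi-Optimization Problems with Discontinuous Costs: Existence, Exact Conditions and Weak Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quasi-optimization problem on a reflexive Banach space, for convex-valued constraint maps that are weakly Mosco continuous and satisfy a boundedness or coercivity condition. First, we prove existence for lower semicontinuous quasiconvex costs under a condition on segments issuing from nonoptimal fixed points. Then, we show that a lower semicontinuous cost on the whole space gives a solvable problem for all such maps if and only if it is quasiconvex and constant on every segment in the boundary of a sublevel set. Furthermore, a bounded closed convex set gives a solvable problem for all bounded, completely continuous translations and all lower semicontinuous quasiconvex costs if and only if it is strictly convex. Finally, on any closed convex domain and with no prior assumption on the cost, we characterize the costs for which the solution set is always nonempty and weakly compact.

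**Keywords** Quasi-optimization problem · Existence · Discontinuous cost · Quasiconvexity · Sufficient and necessary condition

**Mathematics Subject Classification** 49J53 · 49J27 · 47H10

## 1 Introduction

In games with shared resources and in models with feedback, the feasible set depends on the decision being sought. The existence theory for such problems usually requires a continuous cost. Aussel-Cotrina [2] treated continuous quasiconvex costs in finite dimensions. Cotrina-Zúñiga [7] extended this to compact convex subsets of locally convex spaces, and gave a continuous non-quasiconvex cost for which existence fails. Kanzow-Steck [9] solved quasi-variational inequalities with bounded pseudomonotone operators and weakly Mosco continuous constraints on weakly compact sets. Cotrina-Hantoute-Svensson [6] considered unbounded constraint sets in $\mathbb R^n$.

Let $W$ be a real reflexive Banach space with dual $W^*$, and let $D\subset W$ be nonempty, closed and convex. Given $C:D\rightrightarrows D$ and $J:D\to\mathbb R\cup\{+\infty\}$, we consider the following quasi-optimization problem.

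**Problem 1.1** Find $x\in C(x)$ such that $J(x)\le J(y)$ for all $y\in C(x)$.

Zeng-Nie-Vetro [12, Theorems 3.1–3.3] proved that the solution set is nonempty and weakly compact when $J$ is convex, continuous and bounded below, and $C$ is weakly Mosco continuous with nonempty closed convex values. They require that $D$ be bounded, or that $J$ be coercive and the values of $C$ have a common point.

Some discontinuous costs have been treated before. Morgan-Scalzo [11] introduced pseudocontinuous payoffs in games. The theorems of Aubin [1] and Lassonde (see [6, Theorem 2.2]), applied to Problem 1.1, assume that $\{x: J(x)\le\inf_{C(x)}J\}$ is closed. Other results assume lower semicontinuity of a map of feasible improvements [6, 8]. These conditions are sufficient ones, and the last two concern the pair $(J,C)$.

This paper determines exactly which costs can be allowed in the theorems of [12], for the same constraint maps.

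For a lower semicontinuous cost on $W$, solvability for all these maps is equivalent to a geometric property: $J$ is quasiconvex and constant on every segment in the boundary of a sublevel set (Theorem 3.2). Solution sets need not be closed for such costs, whereas the hypothesis of Aubin and Lassonde forces them to be. If the values of $C$ are strictly convex with stable interiors, every lower semicontinuous quasiconvex cost is allowed (Corollary 3.2).

For arbitrary $J$ and $D$, we also characterize the full conclusion of [12], including weak compactness (Theorem 3.4). The common point, which serves only to give a bound in [12], turns out to enlarge the class of allowed costs even on a compact set (Example 3.4).

Section 2 collects the tools. Section 3 has three subsections, devoted to existence, to sufficient and necessary conditions for solvability, and to weak compactness of the solution set.

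## 2 Preliminaries

Topological terms refer to the norm unless the weak topology is named, and $\operatorname{int}_D$ is the interior relative to $D$. A map is *completely continuous* if it is sequentially continuous from the weak to the norm topology. We write $\kappa(s)=\min\{1,\max\{0,s\}\}$.

A *sublevel set* of $J$ is a set $\{J\le t\}$ or $\{J<t\}$ with $t\in\mathbb R\cup\{+\infty\}$. The cost is *quasiconvex* if all these sets are convex. A convex set is *strictly convex* if the midpoint of any two distinct points of it lies in its interior.

**Definition 2.1** A map $C:D\rightrightarrows D$ is called

- (a) *admissible*, if it has nonempty closed convex values and, whenever $x_n\rightharpoonup x$ in $D$, both of the following hold:
  - $y_n\in C(x_n)$ and $y_n\rightharpoonup y$ imply $y\in C(x)$;
  - each $y\in C(x)$ is the strong limit of some $y_n\in C(x_n)$.
- (b) *anchored*, if its values have a common point, called an anchor.
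- (c) *confined*, if $C(D)$ is bounded, or if some set $\{x\in D:J(x)\le\lambda\}$ is bounded and meets every value of $C$.

We say that $C$ has *stable interiors* if $x_n\rightharpoonup x$ and $v\in\operatorname{int}C(x)$ imply $v\in C(x_n)$ for large $n$.

Admissibility is the standing hypothesis of [12, Theorems 3.1–3.3]. Every map on a bounded $D$ is confined, and so is every anchored map when $J$ is real-valued and coercive. If $g_1,\dots,g_m:D\to D$ are completely continuous, then $u\mapsto\operatorname{conv}\{g_1(u),\dots,g_m(u)\}$ is admissible.

**Remark 2.1** An admissible map has stable interiors if $\dim W<\infty$, or if $x_n\rightharpoonup x$ implies $\sup_{v\in C(x)}d(v,C(x_n))\to0$. Indeed, let $V\subset C(x)$ be a closed ball with centre $v$ and radius $\varepsilon$. In both cases $\sup_Vd(\cdot,C(x_n))\to0$. By separation, this supremum is at least $\varepsilon$ when $v\notin C(x_n)$.

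**Lemma 2.1** ([10, Section 2.8]) *Every point in the weak closure of a bounded subset of a reflexive Banach space is the weak limit of a sequence from that subset.*

**Lemma 2.2**

*(i) Let $K\subset W$ be closed and convex, and let $x\ne y$ be points of $K$ whose midpoint is not in $\operatorname{int}K$. Then there is $\nu\in W$ such that $q+s\nu\notin K$ for all $q\in[x,y]$ and $s>0$. The vectors $\nu$ and $y-x$ are linearly independent.*

*(ii) If $J$ is lower semicontinuous and quasiconvex on $W$, then $\operatorname{int}\{J<t\}=\bigcup_{t'<t}\operatorname{int}\{J\le t'\}$.*

*Proof* (i) Let $m$ be the midpoint. By Baire's theorem, the interior and the algebraic interior of $K$ coincide. So there is $\nu$ with $m+s\nu\notin K$ for all $s>0$, and $\nu$ is not a multiple of $y-x$. If $q+s\nu\in K$, averaging with $x+y-q\in K$ gives $m+\frac s2\nu\in K$, which is impossible.

(ii) Let $w\in\operatorname{int}\{J<t\}$. Baire's theorem gives $t_1<t$ and $v\in\operatorname{int}\{J\le t_1\}$. Write $w=\theta v+(1-\theta)v'$ with $\theta\in(0,1)$ and $J(v')<t$. Then $w$ is interior to $\{J\le\max\{t_1,J(v')\}\}$. The reverse inclusion is clear. □

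**Lemma 2.3** *Let $C$ be admissible, and let $B\subset B'\subset D$ be bounded, closed and convex. Let $H\subset B$ be weakly closed and contain no fixed point of $C$. Then there are weakly closed sets $A_0,\dots,A_N$ with union $B$, and $p_1,\dots,p_N\in W^*$, such that $A_0\cap H=\emptyset$ and*

$$\langle p_i,y-x\rangle<0\quad\text{for } i\ge1,\ x\in A_i,\ y\in C(x)\cap B'. \tag{1}$$

*Proof* By Lemma 2.1, $\{(x,y)\in B\times B':y\in C(x)\}$ is weakly compact. Hence, for each $p\in W^*$, the set

$$U_p=\{x\in B:\langle p,y-x\rangle<0\text{ for all }y\in C(x)\cap B'\}$$

is weakly open in $B$. By strict separation these sets cover $H$. So the weakly compact set $B$ is covered by $B\setminus H$ and finitely many $U_{p_i}$. Take a closed shrinking of this cover. □

Whenever we use Lemma 2.3, we put

$$I(x)=\{i:x\in A_i\},\qquad R_i(x)=\{z\in B:\langle p_i,z-x\rangle<0\}\quad(i\ge1).$$

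Then $I(x)\neq\emptyset$, and $I(x')\subset I(x)$ for all $x'\in B$ weakly close to $x$.

**Theorem 2.1** (Fan–Browder [5]) *Let $B$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $R:B\rightrightarrows B$ have convex values and open lower sections $\{x:z\in R(x)\}$. If $x\notin R(x)$ for all $x$, then $R(x)=\emptyset$ for some $x$.*

## 3 Main Results

We first prove existence, then show that the resulting conditions are necessary, and finally treat weak compactness.

### 3.1 Existence Results

When $J$ is discontinuous, an improvement available in $C(x)$ may disappear under a small change of $x$. We therefore order the points of each level of $J$ by their distance to the lower levels. The resulting sets are the adjusted sublevel sets of Aussel-Hadjisavvas [3]. The last step of the proof is a separation argument of the Aubin–Lassonde type.

**Theorem 3.1** *Let $J:D\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex, and let $C$ be admissible and confined. Assume that, whenever $x,y\in C(x)$ and $J(y)<J(x)$, some $w\in(x,y]$ satisfies one of the following:*

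- *(a) $w\in\operatorname{int}_D\{J\le t'\}$ for some $t'<J(x)$;*
- *(b) $w\in\operatorname{int}_D\{J\le J(x)\}$, and $x\notin\operatorname{cl}\{J<J(x)\}$;*
- *(c) $w\in\operatorname{int}C(x)$, and $C$ has stable interiors.*

*Then Problem 1.1 has a solution.*

*Proof* For $t\in\mathbb R\cup\{+\infty\}$ and $s\in(0,+\infty]$, set

$$M(t,s)=\{v\in D: J(v)\le t,\ d(v,\{J<t\})\le s\},$$

where $d(v,\emptyset)=+\infty$. These sets are closed and convex, and $M(t,+\infty)=\{J\le t\}$. They form a chain $\mathcal M$ under inclusion, since $M(t_1,s_1)\subset\{J<t_2\}\subset M(t_2,s_2)$ for $t_1<t_2$.

Suppose that there is no solution. We claim that for each fixed point $x$ of $C$ there is $M\in\mathcal M$ such that

$$x\notin M,\qquad C(x_n)\cap M\neq\emptyset\ \text{ for large }n\text{, whenever }x_n\rightharpoonup x. \tag{2}$$

Put $t=J(x)$. Choose $y\in C(x)$ with $J(y)<t$, and let $w=(1-\theta)x+\theta y\in C(x)$, with $\theta\in(0,1]$, be as in the hypothesis. By admissibility, the second part of (2) holds if $w\in\operatorname{int}_DM$. This settles case (a), with $M=\{J\le t'\}$.

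For the other cases let $\rho=d(x,\{J<t\})$.

- If $\rho>0$, convexity gives $d(w,\{J<t\})\le(1-\theta)\rho$. Take $s$ with $(1-\theta)\rho<s<\rho$, and let $M=M(t,s)$. Then $x\notin M$ and $w\in M$. In case (b), $w\in\operatorname{int}_DM$. In case (c), $w\in C(x_n)$ for large $n$.
- If $\rho=0$, we are in case (c), and $w\in\operatorname{cl}\{J<t\}$. Hence some $v\in\operatorname{int}C(x)$ has $J(v)<t$, and $M=\{J\le J(v)\}$ satisfies (2).

This proves the claim.

If $C(D)$ is bounded, let $B$ be its closed convex hull. Otherwise let $B=\{J\le\lambda\}\in\mathcal M$ be the set in Definition 2.1(c). In both cases $B$ is weakly compact and convex, and meets every value of $C$. Since either $C(D)\subset B$ or $B$ belongs to the chain,

$$C(x)\cap M\ne\emptyset\ \Longrightarrow\ C(x)\cap M\cap B\neq\emptyset\qquad(M\in\mathcal M). \tag{3}$$

For $x\in B$ define

$$R_0(x)=B\cap\bigcup\{M\in\mathcal M:x\notin M\}.$$

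This set is convex because $\mathcal M$ is a chain, and it does not contain $x$. The lower sections of $R_0$ are weakly open in $B$, because each $M$ is weakly closed.

Let $H$ be the weak closure of $G=\{x\in B:C(x)\cap R_0(x)=\emptyset\}$. Suppose that $x\in H$ is a fixed point, and take $M$ from (2). Lemma 2.1 gives $x_n\in G$ with $x_n\rightharpoonup x$. For large $n$ we have $x_n\notin M$ and, by (3), $C(x_n)\cap M\cap B\ne\emptyset$. This contradicts $x_n\in G$. So $H$ contains no fixed point.

Apply Lemma 2.3 with $B'=B$, and set $R(x)=\bigcap_{i\in I(x)}R_i(x)$. Then $R$ has convex values and weakly open lower sections, and $x\notin R(x)$. If $0\notin I(x)$, then (1) gives $R(x)\supset C(x)\cap B\neq\emptyset$. If $0\in I(x)$, then $x\notin G$, and (1) gives $R(x)\supset C(x)\cap R_0(x)\ne\emptyset$. This contradicts Theorem 2.1. □

For costs defined on the whole space, existence can thus fail only in the presence of a flat piece of boundary.

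**Corollary 3.1** *Let $J:W\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex, and let $C:D\rightrightarrows D$ be admissible and confined. If Problem 1.1 has no solution, then there are points $x,y\in C(x)$ with $J(y)<J(x)$ such that $[x,y]$ lies in the boundary of a sublevel set of $J$ in $W$. If $C$ has stable interiors, the segment can be chosen to lie in the boundary of $C(x)$ as well.*

*Proof* Take a pair $x,y$ for which the hypothesis of Theorem 3.1, applied to $J|_D$, fails. Below, sublevel sets are taken in $W$.

If $x\in\operatorname{cl}\{J<J(x)\}$, let $L=\{J<J(x)\}$. Then $(x,y]$ misses $\operatorname{int}L$, by Lemma 2.2(ii) and the failure of (a). Otherwise let $L=\{J\le J(x)\}$. Then $(x,y]$ misses $\operatorname{int}L$ by the failure of (b). In both cases $[x,y]\subset\operatorname{cl}L\setminus\operatorname{int}L$. The last assertion follows from the failure of (c). □

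**Corollary 3.2** *Let $C$ be admissible and confined, with stable interiors and strictly convex values. If $J:D\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and quasiconvex, then Problem 1.1 has a solution.*

*Proof* Condition (c) holds with $w=(x+y)/2$. □

**Example 3.1** Let $D=W=\ell^p$ with $1<p<\infty$. Let $J(x)=\sup\{i:x_i\ne0\}$ be the length of $x$, with $J(0)=0$. This cost is lower semicontinuous and quasiconvex, and it is discontinuous wherever it is finite.

Let $\Phi:W\to W$ and $\sigma:W\to(0,\infty)$ be completely continuous with bounded ranges. Corollary 3.2 and Remark 2.1 apply to $C(x)=\{v:\|v-\Phi(x)\|\le\sigma(x)\}$. Hence some $x$ is an approximant of $\Phi(x)$ of least length within the tolerance $\sigma(x)$.

### 3.2 Sufficient and Necessary Conditions for Solvability

The following lemma puts the example in [7, Remark 2] into a general form.

**Lemma 3.1** *Let $y_1\neq y_2$ be points of $D$, and let $z\in(y_1,y_2)$. Suppose that each $u\in[y_1,y_2]$ sufficiently close to $z$ minimizes $J$ neither on $[u,y_1]$ nor on $[u,y_2]$. Then Problem 1.1 has no solution for some anchored admissible map with values in $[y_1,y_2]$.*

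*Proof* Choose $p\in W^*$ such that $\ell(u)=\langle p,u-z\rangle$ satisfies $\ell(y_1)<0<\ell(y_2)$. Scale $p$ so that the hypothesis holds for all $u\in[y_1,y_2]$ with $|\ell(u)|<1$. Define

$$C(u)=\big[z+\kappa(1+\ell(u))(y_1-z),\ z+\kappa(1-\ell(u))(y_2-z)\big].$$

This map is admissible and has the anchor $z$. If $\ell(u)\le-1$, then $C(u)=[z,y_2]$. If $\ell(u)\ge1$, then $C(u)=[y_1,z]$. So every fixed point $u$ satisfies $|\ell(u)|<1$. For such a fixed point, $C(u)$ contains $[u,y_1]$ or $[u,y_2]$, so $u$ is not a solution. □

**Theorem 3.2** *For a lower semicontinuous $J:W\to\mathbb R\cup\{+\infty\}$, the following are equivalent.*

- *(i) Problem 1.1 is solvable for every $D$ and every admissible confined $C$.*
- *(ii) Problem 1.1 is solvable for every norm compact $D$ and every anchored admissible $C$.*
- *(iii) $J$ is quasiconvex and is constant on every segment contained in the boundary of a sublevel set of $J$.*

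*If $J$ is real-valued and coercive, they are also equivalent to the following.*

- *(iv) Problem 1.1 is solvable for $D=W$ and every anchored admissible $C$.*

*Proof* Corollary 3.1 gives (iii)⇒(i). Clearly (i) implies (ii), and it implies (iv) when $J$ is real-valued and coercive.

Suppose that (iii) fails. We construct an anchored admissible map $C:W\rightrightarrows W$ with relatively compact range and no solution. This refutes (iv), and its restriction to the closed convex hull of the range refutes (ii).

If $J$ is not quasiconvex, then $J(z)>\max\{J(y_1),J(y_2)\}$ for some $z\in(y_1,y_2)$. This inequality persists near $z$, so Lemma 3.1 provides the map. Assume therefore that $J$ is quasiconvex, and that $[x,y]$ lies in the boundary of a sublevel set $L$, with $J(y)<J(x)$.

*Step 1: we may assume that $[x,y]$ misses the interior of $\operatorname{cl}L$.* If $\operatorname{int}L\neq\emptyset$, then $\operatorname{int}L=\operatorname{int}\operatorname{cl}L$ by convexity. If $J$ has a constant value $t$ on $L$, then $L=\{J\le t\}$ is closed, and the same equality holds. In the remaining case, choose new points $x,y\in L$ with $J(y)<J(x)$, and replace $L$ by $\{J\le J(x)\}$. This set is closed and has empty interior.

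*Step 2: a path of triangles.* Take $\nu$ from Lemma 2.2(i) for $K=\operatorname{cl}L$. By separation, there is $p\in W^*$ with

$$\langle p,v-x\rangle\ge2\quad\text{whenever }J(v)\le J(y). \tag{4}$$

Fix $\theta_0\in(0,1)$ with $\theta_0\|p\|(\|y-x\|+\|\nu\|)\le\frac12$. For $s\in(0,1]$, the compact set

$$\Gamma(s)=\{(1-\theta)x+\theta(y+\sigma\nu):\theta_0\le\theta\le1,\ s\le\sigma\le1\}$$

misses $\operatorname{cl}L$. Its distance $\delta(s)$ from $L$ is therefore positive, and $\delta$ is nondecreasing. Choose $z_n\in L$ with

$$\|z_n-x\|<\min\Big\{\delta\Big(\frac1{n+1}\Big),\frac1{2n\|p\|}\Big\}.$$

Put $z(0)=x$ and $z(1/n)=z_n$, and interpolate affinely. Then $z$ is continuous on $[0,1]$, and

$$z(s)\in L,\qquad\|z(s)-x\|<\min\Big\{\delta(s),\frac1{2\|p\|}\Big\}\qquad(0<s\le1). \tag{5}$$

Define

$$T(s)=\operatorname{conv}\{z(s),\,y+s\nu,\,y+\nu\},\qquad\tau(u)=\kappa(\langle p,u-x\rangle-1),\qquad C(u)=T(\tau(u)).$$

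The map $C$ is admissible, has compact range, and has the anchor $y+\nu$.

*Step 3: there is no solution.* Let $u$ be a solution and put $s=\tau(u)$. If $s=0$, then $y\in C(u)$, so $J(u)\le J(y)$. By (4), $\tau(u)=1$, a contradiction.

If $s>0$, then $J(u)\le J(z(s))$, so $u\in L$. Write $u=(1-\theta)z(s)+\theta(y+\sigma\nu)$ with $\theta\in[0,1]$ and $\sigma\in[s,1]$. If $\theta\ge\theta_0$, then (5) gives $d(u,\Gamma(s))<\delta(s)$, which is impossible for $u\in L$. Hence $\theta<\theta_0$, and

$$\langle p,u-x\rangle\le\|p\|\,\|z(s)-x\|+\theta_0\|p\|(\|y-x\|+\|\nu\|)\le1 .$$

Thus $\tau(u)=0$, again a contradiction. □

For convex costs only the effective domain needs to be checked.

**Corollary 3.3** *A proper, convex, lower semicontinuous $J$ on $W$ has property (i) of Theorem 3.2 if and only if it is constant on every segment in the boundary of $\operatorname{dom}J$.*

*Proof* Necessity holds because $\operatorname{dom}J=\{J<+\infty\}$ is a sublevel set.

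Conversely, let $[x,y]$ lie in the boundary of a sublevel set of level $t$, but not in the boundary of $\operatorname{dom}J$. Then $t$ is finite and the segment meets $\operatorname{int}\operatorname{dom}J$. Hence $(x,y)\subset\operatorname{int}\operatorname{dom}J$, where $J$ is continuous. So $J=t$ on $(x,y)$. Lower semicontinuity and convexity give $J(x)=J(y)=t$, and (iii) follows. □

**Example 3.2** The cost $J(x)=\lceil\|x\|\rceil$ satisfies (iii) in every $W$. For $W=\mathbb R$, $D=[0,1]$ and $C(x)=[\max\{0,x-\frac12\},1]$, the solution set is $\{0\}\cup(\frac12,1]$. So (iii) does not imply that the solution set is closed.

**Remark 3.1** Lower semicontinuity cannot be omitted from Theorem 3.2. Let $W\ne\{0\}$, $J(0)=1$ and $J=0$ elsewhere. This cost is not quasiconvex, yet it satisfies (ii). Indeed, any nonzero fixed point is a solution. If there is none, Theorem 3.1 applied to linear costs shows that $0\in C(0)$ minimizes every $p\in W^*$ on $C(0)$. Then $C(0)=\{0\}$, and $0$ is a solution.

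The next theorem shows that strict convexity is the exact hypothesis in Corollary 3.2 for moving sets.

**Theorem 3.3** *For a nonempty bounded closed convex set $K\subset W$, the following are equivalent.*

- *(i) Problem 1.1 with $D=W$ and $C(x)=\Phi(x)+K$ is solvable for every lower semicontinuous quasiconvex $J$ and every completely continuous $\Phi:W\to W$ with bounded range.*
- *(ii) $K$ is strictly convex.*

*Proof* Corollary 3.2 and Remark 2.1 give (ii)⇒(i).

Suppose that (ii) fails, and take $x,y,\nu$ as in Lemma 2.2(i). For $t\in[0,1]$ let $\Delta(t)=\operatorname{conv}\{y,x,x-t\nu\}$. Define $J(y)=0$, $J=3$ outside $\Delta(1)$, and

$$J(v)=1+\min\{t:v\in\Delta(t)\}\quad\text{for }v\in\Delta(1)\setminus\{y\}.$$

Each nonempty set $\{J\le\lambda\}$ is $\{y\}$, some $\Delta(t)$, or $W$. So $J$ is lower semicontinuous and quasiconvex. Its only minimizer on $K$ is $y$.

Let $0<s\le1$. A point of $\Delta(s)=\{J\le1+s\}$ has the form $q-\gamma s\nu$, where $q\in[x,y]$ and $\gamma\in[0,1]$ is the weight of the vertex $x-s\nu$. It belongs to $K-s\nu$ exactly when $q+(1-\gamma)s\nu\in K$, that is, when $\gamma=1$. So the only minimizer of $J$ on $K-s\nu$ is $x-s\nu$.

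Choose $p\in W^*$ with $\langle p,y-x\rangle=1$ and $\langle p,\nu\rangle=0$. Set $\tau(u)=\kappa(\langle p,u-x\rangle)$ and $\Phi(u)=-\tau(u)\nu$. A solution $u$ with $\tau(u)=0$ would equal $y$, but $\tau(y)=1$. A solution with $\tau(u)=s>0$ would equal $x-s\nu$, but $\tau(x-s\nu)=0$. Hence (i) fails. □

### 3.3 Weak Compactness of the Solution Set

We now allow an arbitrary cost on an arbitrary $D$, and characterize the full conclusion of [12, Theorems 3.1–3.3].

**Definition 3.1** Consider sequences in $D$ such that

$$x_n\rightharpoonup x,\qquad x_n\neq x,\qquad a_n\to x,\qquad b_n\to y. \tag{6}$$

- $J$ satisfies $(T)$ if $J(x)\le J(y)$ whenever (6) holds and each $x_n$ minimizes $J$ on $\operatorname{conv}\{x_n,a_n,b_n\}$.
- $J$ satisfies $(T_a)$ if $J(x)\le J(y)$ whenever (6) holds and, for some fixed $c\in D$, each $x_n$ minimizes $J$ on $\operatorname{conv}\{x_n,a_n,b_n,c\}$.

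Clearly $(T)$ implies $(T_a)$.

**Theorem 3.4** *Let $J:D\to\mathbb R\cup\{+\infty\}$ be any function.*

- *(i) The solution set of Problem 1.1 is nonempty and weakly compact for every admissible confined $C$ if and only if $J$ is quasiconvex and satisfies $(T)$.*
- *(ii) The solution set is nonempty and weakly compact for every anchored admissible confined $C$ if and only if $J$ is quasiconvex and satisfies $(T_a)$.*

*Proof* We prove both parts together. Steps 1–3 give sufficiency, and Steps 4–5 give necessity. The passage from polytopes to the whole set in Step 3 follows an idea of Brézis-Nirenberg-Stampacchia [4].

If $C(D)$ is bounded, replace $D$ by the closed convex hull of $C(D)$ and take $\lambda=+\infty$. This changes neither the solution set nor the hypotheses on $J$. So we may assume that the convex set $L=\{J\le\lambda\}$ is bounded and meets every value of $C$.

Let $B=\operatorname{cl}L$. Let $B'$ be the intersection of $D$ with a closed ball that contains $B$ in its interior and, in case (ii), contains an anchor $c$. Put

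$$G=\{x\in B: x\text{ minimizes }J\text{ on }\operatorname{conv}(\{x\}\cup(C(x)\cap B'))\}.$$

Let $H$ be the weak closure of $G$, and let $F=\{x\in B:x\in C(x)\}$. Both sets are weakly compact; for $F$ this follows from Lemma 2.1.

*Step 1: the solution set is $F\cap H$.* Every solution lies in $L$, and hence in $F\cap G$.

Conversely, let $x\in F\cap H$, and suppose that $J(y)<J(x)$ for some $y\in C(x)$. Since $C(x)$ meets $L$, we may take $y\in L$. Then $x\notin G$, so Lemma 2.1 gives $x_n\in G\setminus\{x\}$ with $x_n\rightharpoonup x$. Choose $a_n,b_n\in C(x_n)$ with $a_n\to x$ and $b_n\to y$. These points lie in $B'$ for large $n$. Now $(T)$, or $(T_a)$ with the anchor $c$, gives $J(x)\le J(y)$, a contradiction.

*Step 2: problems on polytopes.* Suppose that $F\cap H=\emptyset$, and apply Lemma 2.3. For each $x\in B$ there is $z\in B$ such that

$$\langle p_i,z-x\rangle<0\ \text{ for }i\in I(x)\setminus\{0\},\qquad J(z)<J(x)\ \text{ if }0\in I(x). \tag{7}$$

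Indeed, if $0\notin I(x)$ or $J(x)>\lambda$, take any $z\in C(x)\cap L$ and use (1). Otherwise $x\notin G$, so there are $y\in C(x)\cap B'$ and $z\in(x,y]$ with $J(z)<J(x)\le\lambda$. Then $z\in B$, and (1) gives (7).

Define

$$R_0(x)=\{z\in B:x\text{ does not minimize }J\text{ on }[x,z]\},\qquad R(x)=\bigcap_{i\in I(x)}R_i(x).$$

Then $x\notin R(x)$. To see that $R_0(x)$ is convex, let $J(x+s_j(z_j-x))<J(x)$ with $s_j\in(0,1]$ for $j=1,2$. For $z=\theta z_1+(1-\theta)z_2$, put $s=(\theta/s_1+(1-\theta)/s_2)^{-1}\in(0,1]$. Then $x+s(z-x)$ is a convex combination of the two points $x+s_j(z_j-x)$, so $z\in R_0(x)$ by quasiconvexity.

The lower sections of $R_0$ are norm open in $B$. Indeed, let $x_n\to x$ with $x_n\ne x$, and let $x_n$ minimize $J$ on $[x_n,z]$. For $s\in[0,1]$, apply $(T_a)$ with $a_n=x_n$, $b_n=(1-s)x_n+sz$ and $c=z$. It follows that $x$ minimizes $J$ on $[x,z]$.

Thus Theorem 2.1 applies to $R(\cdot)\cap\Pi$ on every nonempty polytope $\Pi\subset B$. It gives $x_\Pi\in\Pi$ with $R(x_\Pi)\cap\Pi=\emptyset$.

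*Step 3: passage to the limit.* Direct the polytopes by inclusion, and let $x$ be a weak cluster point of the net $(x_\Pi)$. Take $z$ from (7). By Lemma 2.1, there are polytopes $\Pi_n\supset\{x,z\}$ with $x_n:=x_{\Pi_n}\rightharpoonup x$. Discard finitely many terms so that $I(x_n)\subset I(x)$ and $z\in R_i(x_n)$ for all $i\in I(x)\setminus\{0\}$.

Choose $t_n\in(0,1]$ tending to zero so slowly that $a_n=x+t_n(z-x)$ satisfies

$$\langle p_i,a_n-x_n\rangle=\langle p_i,x-x_n\rangle+t_n\langle p_i,z-x\rangle<0\qquad(i\in I(x)\setminus\{0\}).$$

Every $v\in[a_n,z]$ then lies in $\Pi_n$ and in $R_i(x_n)$ for all $i\in I(x_n)\setminus\{0\}$. Since $v\notin R(x_n)$, we must have $0\in I(x_n)$ and $v\notin R_0(x_n)$. Therefore $x_n$ minimizes $J$ on $\operatorname{conv}\{x_n,a_n,z\}$.

Also $0\in I(x)$, so $J(x_n)\le J(z)<J(x)$, and in particular $x_n\ne x$. Now $(T_a)$ with $b_n=c=z$ gives $J(x)\le J(z)$, a contradiction. Hence $F\cap H\neq\emptyset$.

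*Step 4: necessity of $(T)$ and $(T_a)$.* Suppose that sequences as in (6) and a point $c$ violate $(T_a)$, so that $J(y)<J(x)$.

After passing to a subsequence, there are pairwise disjoint weakly open sets $U_n\ni x_n$ whose weak closures omit $x$. They are chosen inductively, since the sequence eventually avoids the closures already selected. Take weakly continuous $\varphi_n:D\to[0,1]$ with $\varphi_n(x_n)=1$ and $\varphi_n=0$ outside $U_n$. Define maps from $D$ to $D$ by

$$g_1=x+\sum_n\varphi_n\,(x_n-x),\qquad g_2=x+\sum_n\varphi_n\,(a_n-x),\qquad g_3=y+\sum_n\varphi_n\,(b_n-y).$$

At most one term of each series is nonzero at any point. So the series for $g_2$ and $g_3$ converge uniformly in norm, and the series for $\langle p,g_1\rangle$ converges uniformly for each $p\in W^*$. Hence $g_2$ and $g_3$ are completely continuous, and $g_1$ is weak-to-weak continuous.

Put $C(u)=\operatorname{conv}\{g_1(u),g_2(u),g_3(u),c\}$. This map is anchored, has bounded range, and has a sequentially weakly closed graph. To check the remaining condition in Definition 2.1(a), let $u_j\rightharpoonup u$.

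- If $u\in U_n$ for some $n$, then $g_i(u_j)\to g_i(u)$ in norm for $i=1,2,3$.
- Otherwise $g_1(u)=g_2(u)$, so $C(u)=\operatorname{conv}\{g_2(u),g_3(u),c\}$.

In both cases each point of $C(u)$ is a strong limit of points of $C(u_j)$. So $C$ is admissible.

Each $x_n$ is a solution, since $C(x_n)=\operatorname{conv}\{x_n,a_n,b_n,c\}$. The weak limit $x$ is not a solution, since $y\in C(x)$. So the solution set is not weakly closed. If $(T)$ fails, use the same construction with $c$ omitted.

*Step 5: necessity of quasiconvexity.* By Step 4, $(T_a)$ holds in both cases. Suppose that $z\in(y_1,y_2)$ and $J(z)>\max\{J(y_1),J(y_2)\}$.

Suppose that points $u_n\to z$ minimize $J$ on $[u_n,y_j]$ for a fixed $j$. Then $u_n\ne z$, and $(T_a)$ with $x_n=a_n=u_n$ and $b_n=c=y_j$ gives $J(z)\le J(y_j)$, which is false. So the hypothesis of Lemma 3.1 holds. That lemma gives an anchored admissible confined map with no solution, a contradiction. □

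**Remark 3.2** A continuous quasiconvex $J$ is weakly lower semicontinuous. It satisfies $(T)$, because $J(x)\le\liminf J(x_n)\le\lim J(b_n)=J(y)$. So Theorem 3.4 contains [12, Theorems 3.1–3.3]. For bounded $D$, part (i) gives the weakest possible hypothesis on $J$ in the first two of these theorems. For real-valued coercive $J$, part (ii) does so in the third.

On the whole space the criterion again takes a geometric form.

**Corollary 3.4** *Let $J:W\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. The solution set is nonempty and weakly compact for every $D$ and every admissible confined $C$ if and only if $J$ is quasiconvex and*

$$[x,y]\cap\operatorname{int}\{J<J(x)\}\neq\emptyset\quad\text{whenever }J(y)<J(x). \tag{8}$$

*Proof* Assume quasiconvexity and (8), and suppose that sequences as in (6) violate $(T)$. By Lemma 2.2(ii), $[x,y]$ meets $\operatorname{int}\{J\le t\}$ for some $t<J(x)$. So does $[a_n,b_n]$ for large $n$. Hence $J(x_n)\le t$, and weak lower semicontinuity gives $J(x)\le t$, a contradiction. Thus Theorem 3.4(i) applies.

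Conversely, Theorems 3.2 and 3.4 give property (iii) of Theorem 3.2 and $(T)$ on $W$. Let $J(y)<J(x)$ and $L=\{J<J(x)\}$. Let $x'$ be the point of $[x,y]\cap\operatorname{cl}L$ closest to $x$.

If $J(x')<J(x)$, then $x'\neq x$ and $J=J(x)$ on $[x,x')$. Sequences $x_n=a_n\to x$ and $b_n\to x'$ in $(x,x')$ would then violate $(T)$. Hence $J(x')=J(x)$, so $J$ is not constant on $[x',y]\subset\operatorname{cl}L$. By (iii), this segment meets $\operatorname{int}L$. □

**Example 3.3** Let $e$ be a unit vector in a Hilbert space of dimension at least two. Put $J(0)=0$ and

$$J(x)=\frac{\|x\|^2}{2\langle e,x\rangle}\quad\text{if }x\ne0,\ \|x-e\|\le1,\qquad J(x)=\|x-e\|\quad\text{if }\|x-e\|>1.$$

For $t\ge0$, the set $\{J\le t\}$ is the closed ball with centre $\min\{t,1\}e$ and radius $t$, and $J<t$ in its interior. So $J$ is lower semicontinuous, coercive and quasiconvex, and it satisfies (8).

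This cost cannot be reduced to a continuous one: no continuous $f$ satisfies $f(y)<f(x)$ whenever $J(y)<J(x)$. Indeed, there are $x_n\to0$ with $J(x_n)=1$, while $J(e)=\frac12$. Such an $f$ would give $f(0)<f(e)<f(x_n)\to f(0)$.

**Example 3.4** The two classes of costs in Theorem 3.4 differ, even in $\mathbb R^3$. Let

$$D=\{(r,s,t):0\le r\le1,\ t^2\le s\le1\},\qquad J(r,s,t)=\max\{r,h(s,t)\},$$

where $h(s,0)=0$ and $h(s,t)=\max\{0,1-(s-t^2)/t^4\}$ for $t\neq0$. For $\lambda\in[0,1]$, the set $\{J\le\lambda\}$ is given in $D$ by $r\le\lambda$ and $s\ge t^2+(1-\lambda)t^4$. So $J$ is lower semicontinuous and quasiconvex. It is continuous off the edge $E=\{s=t=0\}$. Moreover, for $t^2\le s\le1$ and $0<\mu<1$,

$$h(\mu s,\mu t)=0\quad\text{whenever }\mu^3t^2\le1-\mu. \tag{9}$$

To verify $(T_a)$, take data as in Definition 3.1 and put $y_\theta=(1-\theta)y+\theta c$ for $\theta\in(0,1)$. Then $J((1-\theta)b_n+\theta c)\to J(y_\theta)$. This follows from continuity if $y_\theta\notin E$. If $y_\theta\in E$, then $y,c\in E$, and it follows from (9) with $\mu=1-\theta$. Hence $J(x)\le\liminf J(x_n)\le J(y_\theta)$.

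As $\theta\to0$ we have $J(y_\theta)\to J(y)$, by continuity if $y\notin E$ and by (9) with $\mu=\theta$ otherwise. So $(T_a)$ holds, and every anchored admissible map has a nonempty compact solution set.

Now consider the admissible map

$$C(r,s,t)=\big[(0,\sigma^2,\sigma),\,(1,\sigma^2+\sigma^4,\sigma)\big],\qquad\sigma=\max\{0,\tfrac12-r\}.$$

If $\sigma>0$, the point of this segment with first coordinate $r'$ has cost $\max\{r',1-r'\}$. A solution would then have $r=\frac12$, and so $\sigma=0$. If $\sigma=0$, a solution would have $r=0$, and so $\sigma=\frac12$. Thus this map has no solution.

## 4 Conclusion

For admissible confined constraint maps on a reflexive Banach space, we obtained the following results.

- A lower semicontinuous cost on the whole space always gives a solvable problem exactly when it is quasiconvex and constant on the boundary segments of its sublevel sets.
- If the values of the constraint map are strictly convex with stable interiors, every lower semicontinuous quasiconvex cost is allowed. For translates of a bounded set, strict convexity is also necessary.
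- An arbitrary cost on a closed convex domain always gives a nonempty weakly compact solution set exactly when it is quasiconvex and satisfies $(T)$. For anchored maps, $(T)$ is replaced by the weaker condition $(T_a)$.

The characterization of solvability alone is proved only for lower semicontinuous costs defined on all of $W$. For costs defined on a proper subset $D$, our conditions for solvability alone are sufficient, and we do not claim that they are necessary.
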